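# A Short Proof of the Markov Equivalence Theorem for Chain Graphs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Frydenberg (1990) showed that the Markov model of a chain graph determines, and is determined by, its skeleton and its minimal complexes. Andersson, Madigan & Perlman (1997) extended this theorem to arbitrary probability measures. This note gives a short, self-contained proof of the extended theorem. The harder implication is proved by deleting a terminal chain component of one graph from both graphs. No edge is reoriented and no property of conditional independence is used. The characterization of the chain graphs that are Markov equivalent to an acyclic digraph is then deduced.

*Key words:* acyclic digraph, chain graph, chordal graph, Markov equivalence, minimal complex, moral graph

## 1. Introduction

Chain graphs describe conditional independence by means of both directed and undirected edges (Lauritzen & Wermuth, 1989; Frydenberg, 1990). They generalize undirected graphs (UDGs) and acyclic digraphs (ADGs). Different chain graphs can describe the same model. For example, $\alpha\to\gamma\to\beta$ and $\alpha-\gamma-\beta$ both say that $\alpha$ and $\beta$ are independent given $\gamma$. Two questions arise.

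1. Which pairs of chain graphs describe the same model?
2. Which chain graphs can be replaced by an ADG?

Verma & Pearl (1990) answered question 1 for ADGs. Frydenberg (1990, th. 5.6) answered it for chain graphs, within the class of probability measures that have the intersection property of conditional independence. Andersson *et al.* (1997, th. 3.1) removed this restriction, and used the resulting theorem to answer question 2 (their prop. 4.2).

The harder half of the theorem says that two chain graphs with the same skeleton and minimal complexes are equivalent. Following Frydenberg, Andersson *et al.* construct a third chain graph larger than both. They show that it has the same minimal complexes, and that passing to it preserves the model. Their proof has eight lemmas and four propositions, among them a six-case argument about decompositions of UDGs. For several of these steps, and for the converse, they refer to Frydenberg.

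Later work offers other routes. One can combine Frydenberg's theorem with the theorem of Studený & Bouckaert (1998) that every chain graph has a strictly positive distribution with exactly the prescribed independencies. One can use elementary moves, such as arrow reversals for ADGs (Chickering, 1995) or feasible mergings of chain components (Studený *et al.*, 2009). It must then be shown both that the moves connect the two graphs and that each move preserves the model. Recently, Meek & Sadeghi (2026) characterized equivalence for a much larger class of mixed graphs, by analysing inducing walks under a walk-based separation criterion.

The proof in section 3 works directly with the moral graphs that define the Markov property. It needs no third graph, sequence of moves, decomposition theorem or second separation criterion. The harder half consists of two short lemmas on deleting vertices from paths (lemmas 3.1 and 3.2) and a one-paragraph minimality argument (proposition 3.1). I have not seen this argument elsewhere, though it has antecedents. Induction on terminal chain components is used by Frydenberg. Deleting vertices without changing the remaining independencies is the subject of collapsibility for ADGs (Xie & Geng, 2009) and of the "removable" vertices of Mokhtarian *et al.* (2024); see remark 3.2.

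The converse is also proved in full. Its ideas are not new: explicit distributions distinguish the two models, as in Frydenberg (1990), and complexes are treated in order of length, as in Studený (1996). Section 4 answers question 2.

## 2. Definitions and notation

The terminology is essentially that of Frydenberg (1990) and Andersson *et al.* (1997). A *graph* $G=(V,E)$ consists of a finite set $V$ and a set $E$ of ordered pairs of distinct vertices. There is a *line* $\alpha-\beta$ if both $(\alpha,\beta)$ and $(\beta,\alpha)$ belong to $E$, and an *arrow* $\alpha\to\beta$ if only $(\alpha,\beta)$ does. In either case $\alpha$ and $\beta$ are *adjacent*. The *skeleton* $G^u$ is obtained by turning all arrows into lines. The subgraph induced by $U\subseteq V$ is $G_U$. A set of pairwise adjacent vertices is *complete*.

A *path* in $G$ is a sequence $(v_0,\dots,v_n)$, $n\ge1$, of distinct vertices with $(v_{i-1},v_i)\in E$ for all $i$. Thus a path in $G$ respects the arrows, while a path in $G^u$ need not. Its *ends* are $v_0$ and $v_n$, and its other vertices form its *interior*. A path or cycle is *chordless* if only consecutive vertices are adjacent. In a UDG, $S$ *separates* $A$ and $B$ if every path from $A$ to $B$ meets $S$.

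Write $\alpha\le_G\beta$ if $\alpha=\beta$ or there is a path in $G$ from $\alpha$ to $\beta$. This relation is transitive. For $T\subseteq V$ put
$$\mathrm{an}_G(T)=\{\alpha\in V:\alpha\le_G\beta\text{ for some }\beta\in T\}.$$
The graph $G$ is a *chain graph* if it has no directed cycle, that is, if
$$\alpha\to\gamma\quad\text{implies}\quad\gamma\not\le_G\alpha. \tag{2.1}$$
Induced subgraphs of chain graphs are chain graphs. An ADG is a chain graph without lines.

The *chain components* of a chain graph are the connected components left when all arrows are erased. By (2.1), every edge within a chain component is a line. For a chain component $\tau$, let $\mathrm{bd}_G(\tau)$ be the set of vertices that send an arrow into $\tau$, and let $\mathrm{cl}_G(\tau)=\tau\cup\mathrm{bd}_G(\tau)$. The component is *terminal* if no arrow starts in it.

A *minimal complex* of $G$ is a chordless path in $G^u$ that appears in $G$ as
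$$\alpha\to\gamma_1-\cdots-\gamma_k\leftarrow\beta,\qquad k\ge1. \tag{2.2}$$
It is an *immorality* if $k=1$. The *moral graph* $G^m$ is obtained from $G^u$ by joining the ends of every minimal complex. Two chain graphs on $V$ have the *same pattern* if they have the same skeleton and the same minimal complexes.

Three elementary facts will be used.

**(F1)** *If $\mathrm{an}_G(T)\neq V$, then some terminal chain component is disjoint from $T$.* Start outside $\mathrm{an}_G(T)$ and follow arrows from component to component. By (2.1) this stops at a terminal component. All its vertices can be reached from the starting vertex, so none lies in $T$.

**(F2)** *Two non-adjacent vertices of $\mathrm{bd}_G(\tau)$ are the ends of a minimal complex with interior in $\tau$.* Take a shortest path in $G^u$ that joins them and has its interior in $\tau$. In particular, $G^m$ can equally be defined by making every $\mathrm{bd}_G(\tau)$ complete.

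**(F3)** *If $U\subseteq W$, then $(G_U)^m$ is a subgraph of $(G_W)^m$. If $G$ and $H$ have the same pattern, then so do $G_U$ and $H_U$, and $(G_U)^m=(H_U)^m$.* Both statements hold because the minimal complexes of $G_U$ are those of $G$ that lie in $U$.

## 3. The Markov equivalence theorem for chain graphs

Let $P$ be the distribution of $X=(X_\alpha:\alpha\in V)$ on a product space $\mathscr X=\times_{\alpha\in V}\mathscr X_\alpha$. For pairwise disjoint $A,B,S\subseteq V$, the notation $A\perp B\mid S\,[P]$ means that $X_A$ and $X_B$ are conditionally independent given $X_S$.

**Definition 3.1**
Let $G$ be a chain graph. The set $S$ *$G$-separates* $A$ and $B$ if it separates them in $(G_W)^m$, where $W=\mathrm{an}_G(A\cup B\cup S)$. The measure $P$ is *global $G$-Markovian* if $A\perp B\mid S\,[P]$ for every such triple.

**Definition 3.2**
Chain graphs $G$ and $H$ on $V$ are *Markov equivalent* if they have the same global Markovian measures on every product space indexed by $V$.

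**Theorem 3.1** (Frydenberg, 1990; Andersson *et al.*, 1997)
*Two chain graphs on $V$ are Markov equivalent if and only if they have the same pattern.*

We begin with the "if" assertion. The difficulty is that the sets $\mathrm{an}_G(T)$ and $\mathrm{an}_H(T)$ may differ, so that the two graphs are moralized on different vertex sets.

*Example 3.1.* Let $G$ consist of the immoralities $\alpha\to\gamma\leftarrow\beta$ and $\alpha\to\delta\leftarrow\beta$ and the arrow $\gamma\to\delta$. Let $H$ be obtained by reversing this last arrow. For $T=\{\alpha,\beta,\delta\}$, the vertex $\gamma$ is terminal in $H$ but belongs to $\mathrm{an}_G(T)$. Deleting $\gamma$ destroys an immorality. The line $\alpha-\beta$ nevertheless survives in the moral graph, because $\delta$ also produces it. The next two lemmas show that such a substitute always exists.

**Lemma 3.1**
*Let $G=(V,E)$ and $H$ be chain graphs with the same pattern, let $\tau$ be a terminal chain component of $H$, and put $U=V\setminus\tau$. If there is a path in $G$ from $\alpha\in U$ to $\delta\in U$ with interior in $\tau$, then $(\alpha,\delta)\in E$.*

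*Proof.* Let $(v_0,\dots,v_n)$ be a shortest such path. Suppose that $v_i$ and $v_j$ are adjacent, where $j\ge i+2$. Then (2.1) excludes $v_j\to v_i$ in $G$, so $(v_i,v_j)\in E$ and the path can be shortened. Hence the path is chordless.

If $n\ge2$, the path is a minimal complex of $H$, since $\tau$ is terminal in $H$. It is therefore a minimal complex of $G$. This gives $\delta\to v_{n-1}$ in $G$, contrary to $(v_{n-1},\delta)\in E$. So $n=1$. ∎

**Lemma 3.2**
*In the setting of lemma 3.1, let $T\subseteq U$ satisfy $\mathrm{an}_G(T)=V$. Then*

(i) *$\mathrm{an}_{G_U}(T)=U$;*

(ii) *$\mathrm{bd}_H(\tau)$ is complete in $(G_U)^m$;*

(iii) *deleting the vertices of $\tau$ from a path in $G^m$ with ends in $U$ leaves a path in $(G_U)^m$.*

*Proof.* (i) By lemma 3.1, deleting the vertices of $\tau$ from a path in $G$ with ends in $U$ leaves a path in $G_U$.

(ii) Let $\alpha,\beta\in\mathrm{bd}_H(\tau)$ be distinct and non-adjacent. By (F2) they are the ends of a minimal complex (2.2) of $H$, and hence of $G$, with interior in $\tau$. Follow a path in $G$ from $\gamma_1$ to $T$, and let $\delta$ be its first vertex in $U$. In $G$ we have
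$$\alpha\to\gamma_1\le_G\delta\qquad\text{and}\qquad\beta\to\gamma_k\le_G\gamma_1\le_G\delta .$$
By (2.1), $\delta\not\le_G\alpha$ and $\delta\not\le_G\beta$. In particular $\delta\notin\{\alpha,\beta\}$. Each of $\alpha$ and $\beta$ reaches $\delta$ in $G$ through vertices of $\tau$ only, so lemma 3.1 gives $(\alpha,\delta),(\beta,\delta)\in E$. Neither edge can be a line. Thus $\alpha\to\delta\leftarrow\beta$ is an immorality of $G_U$, and $\alpha$ and $\beta$ are adjacent in $(G_U)^m$.

(iii) Recall that $G^m=H^m$ and $(G_U)^m=(H_U)^m$. Let $\alpha$ and $\beta$ be consecutive after the deletion. We must show that they are adjacent in $(H_U)^m$.

Suppose that some vertices between them were deleted. No arrow of $H$ starts in $\tau$, so moralization adds no line with an end in $\tau$. Hence $\alpha,\beta\in\mathrm{bd}_H(\tau)$, and (ii) applies.

Otherwise $\alpha$ and $\beta$ are adjacent in $H^m$. If they are adjacent in $H$, or are the ends of a minimal complex lying in $U$, we are done. In the remaining case they are the ends of a minimal complex of $H$ whose interior meets $\tau$, and so lies in $\tau$. Again $\alpha,\beta\in\mathrm{bd}_H(\tau)$, and (ii) applies. ∎

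**Proposition 3.1**
*Let $G$ and $H$ be chain graphs with the same pattern. Then $S$ $G$-separates $A$ and $B$ if and only if it $H$-separates them.*

*Proof.* Put $T=A\cup B\cup S$. Call a set $W$ with $T\subseteq W\subseteq V$ a *witness* if $\mathrm{an}_{G_W}(T)=W$ and $(G_W)^m$ contains a path from $A$ to $B$ that avoids $S$. Suppose that $S$ does not $G$-separate $A$ and $B$. Then $\mathrm{an}_G(T)$ is a witness, so we may choose a smallest witness $W$. If $H_W$ had a terminal chain component $\tau$ disjoint from $T$, then lemma 3.2(i) and (iii), applied to $G_W$ and $H_W$, would make $W\setminus\tau$ a smaller witness. Hence, by (F1),
$$W=\mathrm{an}_{H_W}(T)\subseteq\mathrm{an}_H(T).$$
By (F3), $(G_W)^m=(H_W)^m$ is a subgraph of $(H_{\mathrm{an}_H(T)})^m$. So $S$ does not $H$-separate $A$ and $B$. The converse follows by symmetry. ∎

This settles the "if" assertion. For the "only if" assertion we need one family of distributions.

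**Lemma 3.3**
*Let $G$ be a chain graph, and let $\pi=(\alpha=v_0,\dots,v_n=\beta)$ be an edge of $G^u$ $(n=1)$ or a minimal complex of $G$ $(n\ge2)$. There is a strictly positive, global $G$-Markovian measure $P$ on $\{-1,1\}^V$ with the following property. For $S\subseteq V\setminus\{\alpha,\beta\}$, the relation $\alpha\perp\beta\mid S\,[P]$ fails if $n=1$ or if $S$ meets the interior of $\pi$.*

*Proof.* Take densities with respect to the uniform distribution, so that marginal densities are obtained by averaging. Let $P$ have density
$$p(x)=1+\tfrac12x_\alpha x_\beta\quad(n=1),\qquad\quad p(x)=\frac{\prod_{i=1}^n\bigl(1+\frac12x_{v_{i-1}}x_{v_i}\bigr)}{1+2^{-n}x_\alpha x_\beta}\quad(n\ge2).$$
For $n=1$, averaging $p$ over either end of $\pi$ gives $1$. For $n\geq2$, averaging over the interior of $\pi$ gives $1$, because the average of $(1+axy)(1+byz)$ over $y=\pm1$ is $1+abxz$. So $p$ is a positive probability density.

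To check the Markov property, let $S$ $G$-separate $A$ and $B$, and put $W=\mathrm{an}_G(A\cup B\cup S)$. If $\pi$ lies in $W$, the density of $X_W$ is $p$. Otherwise it is $1$. Indeed, for $n=1$ the set $W$ omits an end of $\pi$. For $n\ge2$ it omits the whole interior, since $v\le_G v'$ for every vertex $v$ and every interior vertex $v'$ of $\pi$.

In all cases the density of $X_W$ is a product of factors, each depending only on the two ends of an edge of $(G_W)^m$. Partition $W\setminus S$ into sets $A'\supseteq A$ and $B'\supseteq B$ with no such edge between them. The density then has the form $f(x_{A'},x_S)\,g(x_{B'},x_S)$, so $A\perp B\mid S\,[P]$.

For the last assertion, let $S$ be as in the statement and fix $x_S$. If $\alpha\perp\beta\mid S\,[P]$, the density of $(X_\alpha,X_\beta,X_S)$ is a function of $x_\alpha$ times a function of $x_\beta$. For $0<c<1$, the function $1+cx_\alpha x_\beta$ is not such a product, since $(1+c)^2\ne(1-c)^2$. This settles the case $n=1$.

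Now let $v_j\in S$, where $0<j<n$. In the numerator of $p$, the factors with $i\le j$ and those with $i>j$ share only the fixed variable $x_{v_j}$. The density of $(X_\alpha,X_\beta,X_S)$ is therefore
$$\frac{f(x_\alpha)\,g(x_\beta)}{1+2^{-n}x_\alpha x_\beta}$$
for some positive functions $f$ and $g$. Again this is not a product. ∎

*Proof of theorem 3.1.* If $G$ and $H$ have the same pattern, then by proposition 3.1 their global Markov properties consist of the same statements. Hence they are Markov equivalent.

Conversely, let $G$ and $H$ be Markov equivalent. For distinct vertices $\alpha,\beta$ that are not adjacent in $H$, put
$$S_{\alpha\beta}=\mathrm{an}_H(\{\alpha,\beta\})\setminus\{\alpha,\beta\}.$$
This set $H$-separates $\alpha$ and $\beta$. Otherwise they would be the ends of a minimal complex (2.2) of $H$ lying in $\mathrm{an}_H(\{\alpha,\beta\})$. Then $\gamma_1\le_H\alpha$ or $\gamma_k\le_H\beta$, contrary to (2.1). Consequently
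$$\alpha\perp\beta\mid S_{\alpha\beta}\,[P]\quad\text{for every global $G$-Markovian }P. \tag{3.1}$$
By lemma 3.3, $\alpha$ and $\beta$ are not adjacent in $G$. By symmetry, $G^u=H^u$.

Suppose that some path in the common skeleton is a minimal complex of only one of the two graphs. Choose a shortest such path $\pi=(\alpha=v_0,\dots,v_n=\beta)$. We may assume that it is a minimal complex of $G$. By (3.1) and lemma 3.3, its interior is disjoint from $\mathrm{an}_H(\{\alpha,\beta\})$. Hence $\alpha\to v_1$ and $v_{n-1}\leftarrow\beta$ in $H$.

Read $\pi$ in $H$ from $\alpha$ to $\beta$. Take the first backward arrow and the last forward arrow before it. These two arrows, with the lines between them, form a minimal complex $\pi'$ of $H$. Thus $\pi'\neq\pi$, so $\pi'$ is shorter than $\pi$ and is also a minimal complex of $G$. But in $G$ a proper segment of $\pi$ contains at most one arrow. This contradiction shows that $G$ and $H$ have the same pattern. ∎

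*Remark 3.1.* The "if" assertion used no assumption on $P$ or $\mathscr X$, and the "only if" assertion used only strictly positive binary distributions. The proof therefore applies within any class of measures that contains those distributions. This includes Frydenberg's class of measures with the intersection property.

*Remark 3.2.* For maximal ancestral graphs, which include ADGs, Mokhtarian *et al.* (2024, props 20 and 22) observe that a childless vertex can be removed without changing the separations among the other vertices. They also observe that Markov equivalent graphs have the same removable vertices. Lemma 3.2 is a statement of this kind for chain components. Its hypothesis, however, is equality of patterns rather than Markov equivalence, which is why it can be used to prove the theorem.

## 4. The Markov equivalence of a chain graph and an ADG

A UDG is *chordal* if it has no chordless cycle of length at least 4. Chordal UDGs are the same as decomposable UDGs (Lauritzen *et al.*, 1984, th. 2), and Andersson *et al.* (1997) state the result of this section in the latter terms. The proof below follows theirs in outline, with a classical lemma in place of maximum cardinality search.

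**Lemma 4.1** (cf. Dirac, 1961)
*Let $Q$ be a complete, possibly empty, proper subset of the vertices of a chordal UDG $K$. Then some vertex outside $Q$ has a complete set of neighbours in $K$.*

*Proof.* See the Appendix.

**Proposition 4.1** (Andersson *et al.*, 1997, prop. 4.2)
*For a chain graph $G$, the following are equivalent:*

(1) *$G$ is Markov equivalent to some ADG.*

(2) *$K_\tau:=(G_{\mathrm{cl}(\tau)})^m$ is chordal for every chain component $\tau$ of $G$.*

*Proof.* By (2.1), no arrow of $G_{\mathrm{cl}(\tau)}$ starts in $\tau$. Together with (F2), this shows that $K_\tau$ is the skeleton of $G_{\mathrm{cl}(\tau)}$ with $\mathrm{bd}(\tau)$ made complete. By theorem 3.1, condition (1) says that some ADG $D$ has the same pattern as $G$.

(1) ⇒ (2): Suppose that $C$ is a chordless cycle of length at least 4 in $K_\tau$. If some edge of $C$ is not in $G^u$, its ends lie in $\mathrm{bd}(\tau)$. The other vertices of $C$ then lie in $\tau$, since no three vertices of $C$ are pairwise adjacent. Removing that edge from $C$ leaves a minimal complex of $G$ that contains a line. This cannot be a minimal complex of $D$.

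So $C$ is a cycle in $G^u=D^u$. Since $D$ is acyclic, three consecutive vertices of $C$ appear in $D$ as $\alpha\to\gamma\leftarrow\beta$. This is an immorality of $D$, and hence of $G_{\mathrm{cl}(\tau)}$. Then $\alpha-\beta$ is a chord of $C$ in $K_\tau$, a contradiction.

(2) ⇒ (1): Induced subgraphs of $K_\tau$ are chordal. Apply lemma 4.1 repeatedly with $Q=\mathrm{bd}(\tau)$ to remove the vertices of $\tau$ one at a time, and order $\tau$ in the reverse order of removal. For each $\gamma\in\tau$, the neighbours of $\gamma$ that lie in $\mathrm{bd}(\tau)$ or precede $\gamma$ then form a complete set in $K_\tau$.

Do this for every $\tau$, and obtain $D$ from $G$ by directing each line towards its later vertex. By (2.1), a directed cycle of $D$ uses no arrow of $G$. It would therefore lie within one chain component, which the ordering forbids. So $D$ is an ADG with skeleton $G^u$.

Let $\alpha\to\gamma\leftarrow\beta$ be an immorality of $D$, with $\gamma\in\tau$. Then $\alpha$ and $\beta$ are adjacent in $K_\tau$ but not in $G$. Hence both lie in $\mathrm{bd}(\tau)$, and the immorality occurs in $G$. Conversely, a minimal complex of $G$ with interior in $\tau$ becomes a chordless cycle in $K_\tau$ when its ends are joined. By (2) it is an immorality, and so it occurs in $D$. Thus $D$ and $G$ have the same pattern. ∎

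## References

Andersson, S. A., Madigan, D. & Perlman, M. D. (1997). On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. *Scand. J. Statist.* **24**, 81–102.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proc. 11th Conference on Uncertainty in Artificial Intelligence*, 87–98.

Dirac, G. A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* **25**, 71–76.

Frydenberg, M. (1990). The chain graph Markov property. *Scand. J. Statist.* **17**, 333–353.

Lauritzen, S. L. & Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* **17**, 31–57.

Lauritzen, S. L., Speed, T. P. & Vijayan, K. (1984). Decomposable graphs and hypergraphs. *J. Austral. Math. Soc. Ser. A* **36**, 12–29.

Meek, C. & Sadeghi, K. (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

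Mokhtarian, E., Elahi, S., Akbari, S. & Kiyavash, N. (2024). Recursive causal discovery. arXiv:2403.09300.

Studený, M. (1996). On separation criterion and recovery algorithm for chain graphs. In *Proc. 12th Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.3606.

Studený, M. & Bouckaert, R. R. (1998). On chain graph models for description of conditional independence structures. *Ann. Statist.* **26**, 1434–1495.

Studený, M., Roverato, A. & Štěpánová, Š. (2009). Two operations of merging and splitting components in a chain graph. *Kybernetika* **45**, 208–248.

Verma, T. & Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proc. 6th Conference on Uncertainty in Artificial Intelligence*.

Xie, X. & Geng, Z. (2009). Collapsibility for directed acyclic graphs. *Scand. J. Statist.* **36**, 185–203.

## Appendix. Proof of lemma 4.1

The argument is a standard induction on the number of vertices. If $K$ is complete, any vertex outside $Q$ will do. Otherwise choose a vertex $z$ that is not adjacent to all the others, taking $z\in Q$ if possible. Let $N$ consist of $z$ and its neighbours. Then $Q\subseteq N$, since either $z\in Q$ or every vertex of $Q$ is adjacent to all the others.

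Let $C$ be a connected component of the graph obtained from $K$ by deleting $N$. Let $Q'$ be the set of vertices outside $C$ that have a neighbour in $C$. Every vertex of $Q'$ is a neighbour of $z$. If two vertices of $Q'$ were non-adjacent, a shortest path joining them through $C$ would form, with $z$, a chordless cycle of length at least 4. So $Q'$ is complete.

The chordal graph $K_{C\cup Q'}$ omits $z$. By induction, some $\gamma\in C$ has a complete set of neighbours in that graph. These are all the neighbours of $\gamma$ in $K$, and $\gamma\notin Q$ because $Q\subseteq N$. ∎
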